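# A Copying Law for Nonnegative Matrix Factorization and Its Gap to Nonnegative Low Rank Matrix Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the asymptotic error of a globally optimal nonnegative matrix factorization (NMF) of a large noisy matrix. If the entries are independent and their mean matrix has low nonnegative rank, then to leading order no NMF with $r$ factors does better than fitting the mean and copying a total of $r$ rows and columns. For $n\times n$ matrices with bounded i.i.d. entries of variance $\sigma^2$, there is a transition at $r\asymp\sqrt n$. The squared error removed per factor is $(4+o(1))\sigma^2n$ when $1\ll r\ll\sqrt n$, as for the singular value decomposition, and only $(1+o(1))\sigma^2n$ when $r\gg\sqrt n$. Nonnegative low rank matrix approximation keeps the constant $4$ for all $1\ll r\ll n$. When $r/n\to\alpha\in(0,1)$, it beats every NMF by a constant fraction of the total energy. The copying law also holds for certain nonnegative matrices of polylogarithmic rank.

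## 1 Introduction

Pixel intensities, word counts and gene expression levels are nonnegative, and so are the data matrices built from them. Such a matrix $A\in\mathbb R_+^{m\times n}$ is often compressed to a low rank matrix that is again nonnegative. There are two ways to impose this requirement.

Nonnegative matrix factorization (NMF) [1], [2] asks for nonnegative factors:
$$
e_r^{\rm nmf}(A)=\min\{\|A-WH\|_F^2:\ W\in\mathbb R_+^{m\times r},\ H\in\mathbb R_+^{r\times n}\}.\tag{1}
$$
This problem is NP-hard [3], even for $r=2$ [4].

Nonnegative low rank matrix (NLRM) approximation, studied by Song and Ng [5], asks only for a nonnegative product:
$$
e_r^{\rm lr}(A)=\min\{\|A-X\|_F^2:\ X\ge0,\ \operatorname{rank}X\le r\}.\tag{2}
$$
They treat (2) by alternating projections. Song, Ng and Jiang [6] gave a faster tangent space version (TAP), and Budzinskiy [7] developed a local convergence theory for quasioptimal projections. If $e_r^{\rm svd}$ is the squared error of the truncated singular value decomposition (SVD), then $e_r^{\rm svd}\le e_r^{\rm lr}\le e_r^{\rm nmf}$.

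The evidence that (2) is much more accurate than (1) on typical data is experimental. In the first experiment of [6], on matrices with independent uniform entries, TAP beats every NMF solver tested. Sensitivity to initialization is offered there as a possible reason. Experiments at these sizes cannot decide whether the solvers or the model (1) are responsible.

The closest theoretical results separate rank from nonnegative rank for specially built matrices. Kwan, Sauermann and Zhao [8] found $n\times n$ matrices of rank $n^{o(1)}$ and nonnegative rank $n^{1-o(1)}$. To our knowledge, the value of (1) for a random matrix and growing $r$ has not been determined before.

### 1.1 The Contribution

We show that for large matrices the gap belongs to the model. For square matrices with bounded i.i.d. entries, the table gives the limiting reduction of the squared error relative to the constant fit, in units of $\sigma^2rn$. The function $\theta$ comes from the Marchenko–Pastur law, and $c>0$ is a constant.

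| Range | SVD | NLRM | NMF |
|---|---|---|---|
| $1\ll r\ll\sqrt n$ | $4$ | $4$ | $4$ |
| $\sqrt n\ll r\ll n$ | $4$ | $4$ | $1$ |
| $r\sim\alpha n$, $0<\alpha<1$ | $\theta(\alpha)/\alpha$ | $\theta(\alpha)/\alpha-O(e^{-c/\alpha})$, and $>1$ | $1$ |

The SVD column is classical. The value $1$ is what one gets by spending each factor on an exact copy of one row. We prove this *copying law* for independent entries with arbitrary variances, and its lower bound allows an arbitrary signal under the noise. We also prove it for matrices of polylogarithmic rank. These need $(1-o(1))n$ nonnegative factors even for an approximate factorization, which strengthens the separation in [8].

Several ingredients are borrowed. Testing nonnegative rank one terms against a signed matrix is the idea of the hyperplane separation bound (see [9]). The second inequality in (4) below is used by Fawzi and Parrilo [10]. The choice of scales follows the strong regularity lemma [11], and the Gaussian example is inspired by work on the gap Hamming problem [12]. Approximation by selected rows and columns also appears in generalized separable NMF [13]. The main new step is to adapt the test matrix to the factorization while keeping it uncorrelated with large rectangles. This is what gives the exact constant.

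Section 2 fixes notation and describes a correction that makes a low rank matrix nonnegative. Section 3 states and proves the theorems. Section 4 compares them with the experiment in [6], and Section 5 concludes. The lemmas of Section 3 are proved in the Appendix.

## 2 Nonnegative Approximation and Factorization

Throughout, $1\le r\le m\le n$ and $n\to\infty$. For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability, and "with high probability" means with probability tending to one. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_*$ for the nuclear norm, $\mathbf 1$ for an all-ones vector, and $X_-=\max(-X,0)$ entrywise.

The feasible sets of (1) and (2) are closed cones. Hence a minimizer satisfies $\|X\|_F\le\|A\|_F$, and for either problem
$$
|e_r(A)-e_r(A')|\le\|A-A'\|_F\,(\|A\|_F+\|A'\|_F).\tag{3}
$$

Suppose $\|A\|_F\le Kn$. Write an optimal NMF as $X=\sum_{l=1}^r\omega_lw_lh_l^T$, with probability vectors $w_l,h_l$ and weights $\omega_l\ge0$. Put $a_l=\|w_l\|_2^2$ and $b_l=\|h_l\|_2^2$. The weights add up to the entry sum of $X$, and the terms have nonnegative inner products with each other. Therefore
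$$
\sum_l\omega_l\le Kn^2,\qquad \sum_l\omega_l^2a_lb_l\le\|X\|_F^2\le K^2n^2.\tag{4}
$$

For an array $v=(v_{ij})\ge0$, define the *copying error*
$$
c_r(v)=\min_{|I|+|J|\le r}\ \sum_{i\notin I,\ j\notin J}v_{ij},
$$
where $I$ is a set of rows and $J$ is a set of columns. If all $v_{ij}=\sigma^2$, then $c_r(v)=\sigma^2n(m-r)$.

In the **i.i.d. model**, the entries of $A$ are independent with a fixed law on $[0,K]$, of mean $\mu$ and variance $\sigma^2>0$, and $m/n\to\rho\in(0,1]$. Put
$$
N=A-\mu\mathbf 1\mathbf 1^T,\qquad G=N/(\sigma\sqrt n),\qquad \kappa=(1+\sqrt\rho)^2 .
$$
The eigenvalue distribution of $GG^T$ converges to the Marchenko–Pastur law $\nu$, which has a density, mean one and support $[(1-\sqrt\rho)^2,\kappa]$. Also $\|G\|^2\to\kappa$; see [14]. For $0<\alpha<1$, define
$$
\theta(\alpha)=\int_{x_\alpha}^\kappa x\,d\nu(x),\qquad\text{where }\nu([x_\alpha,\kappa])=\alpha .
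$$
The function $\theta$ is $4$-Lipschitz, $\theta(\alpha)\le4\alpha$, and $\theta(\alpha)/\alpha\to\kappa$ as $\alpha\to0$.

We use Talagrand's inequality [15]: if $F$ is a convex $1$-Lipschitz function of independent variables, each lying in an interval of length $K$, then
$$
\mathbb P(|F-\operatorname{med}F|\ge t)\le4e^{-t^2/(4K^2)}.\tag{5}
$$
We also use the Hoeffding, bounded differences and Gaussian concentration inequalities, and standard net arguments [16].

### 2.1 Corrections Based on Kashin Subspaces

The theorem of Kashin [17] and Garnaev–Gluskin [18] states the following. For $1\le k\le n$ there is a subspace $\mathcal L\subset\mathbb R^n$ of dimension at most $k$ such that every $x\in\mathbb R^n$ has some $y\in\mathcal L$ with
$$
\|x-y\|_\infty\le C\sqrt{\log(en/k)/k}\ \|x\|_2 ,
$$
where $C$ is an absolute constant.

**Lemma 2.1.** *For every $X\in\mathbb R^{m\times n}$ and $1\le k\le n$, there is $X'\ge0$ with $\operatorname{rank}(X'-X)\le k+1$ and*
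$$
\|X'-X\|_F^2\le C'\,\frac nk\log\frac{en}k\ \|X_-\|_F^2,
$$
*where $C'$ is an absolute constant.*

*Proof.* For each row $x$ of $X_-$, choose $y$ as above and add $y+\|x-y\|_\infty\mathbf 1$ to the corresponding row of $X$. The added vector dominates $x$ and lies in $\mathcal L+\mathbb R\mathbf 1$. Its norm is at most $\|x\|_2+2\sqrt n\|x-y\|_\infty$. ∎

## 3 The Error Analysis

We first state the four main results.

**Theorem 3.1 (copying law).** *Let $A$ have independent nonnegative entries whose squares are uniformly integrable over all $i,j,n$. Let $v_{ij}=\operatorname{Var}A_{ij}$.*

1. *Uniformly in $r$, we have $e_r^{\rm nmf}(A)\ge c_r(v)-o(n^2)$.*
2. *If $e_s^{\rm nmf}(\mathbb EA)=o(n^2)$ for some $s=o(n)$, then $e_r^{\rm nmf}(A)=c_r(v)+o(n^2)$, uniformly in $s\le r\le m$.*

*In particular, i.i.d. entries of finite variance $\sigma^2$ give $e_r^{\rm nmf}(A)=\sigma^2n(m-r)+o(n^2)$.*

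For $r=o(n)$ a finer scale is needed. In the i.i.d. model, let $\Delta_r=\|N\|_F^2-e_r(A)$ be the gain over the constant fit, for each of the three errors.

**Theorem 3.2 (transition at $\sqrt n$).** *In the i.i.d. model, let $r\to\infty$.*

1. *If $r=o(n)$, then $\Delta_r^{\rm svd}$ and $\Delta_r^{\rm lr}$ both equal $(\kappa+o(1))\sigma^2rn$.*
2. *If $r=o(\sqrt n)$, then $\Delta_r^{\rm nmf}=(\kappa+o(1))\sigma^2rn$.*
3. *If $r/\sqrt n\to\infty$, then $\Delta_r^{\rm nmf}=(1+o(1))\sigma^2rn$.*

**Theorem 3.3 (proportional rank).** *In the i.i.d. model, let $r/m\to\alpha\in(0,1)$.*

1. *There are $C,c>0$, depending only on $\rho$ and the entry law, such that with high probability*
$$
1-\theta(\alpha)-o(1)\le\frac{e_r^{\rm lr}(A)}{\sigma^2mn}\le1-\theta(\alpha)+Ce^{-c/\alpha}.
$$
2. *There is $\eta>0$, independent of $n$, such that $e_r^{\rm lr}(A)\le e_r^{\rm nmf}(A)-\eta mn$ with high probability.*

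**Theorem 3.4 (low rank data).** *Let $d\le n$ and $d/\log^2n\to\infty$. Let $x_1,\dots,x_n,y_1,\dots,y_n$ be independent standard Gaussian vectors in $\mathbb R^d$, and put $A_{ij}=\langle x_i,y_j\rangle^2/d$. Then $e_r^{\rm lr}(A)=0$ for $r\ge d(d+1)/2$, while uniformly in $r$,*
$$
e_r^{\rm nmf}(A)=2n(n-r)+o(n^2).
$$

Theorems 3.1 and 3.4 come from one deterministic statement. Consider a sequence of matrices $A=S+N\ge0$, where the entries of $A,S,N$ are bounded in absolute value by a constant $K\ge1$, and arrays $0\le v_{ij}\le K^2$. We use two conditions.

**(N1)** For every $\delta>0$ there is $C_\delta$ such that, for all large $n$ and all $I,J$,
$$
\Big|\sum_{i\in I,\,j\in J}N_{ij}\Big|\le\delta|I||J|+\delta n+C_\delta(|I|+|J|).
$$

**(N2)** Uniformly over partial permutation matrices $P,Q$, that is, square $0/1$ matrices with at most one $1$ in each row and column,
$$
\langle PNQ,N\rangle=\sum_{i,j}P_{ii}Q_{jj}v_{ij}+o(n^2),\qquad\langle PNQ,S\rangle=o(n^2).
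$$

**Proposition 3.5.** *Under (N1) and (N2), $e_r^{\rm nmf}(A)\ge c_r(v)-o(n^2)$ uniformly in $r$. If also $e_s^{\rm nmf}(S)=o(n^2)$ for some $s=o(n)$, then $e_r^{\rm nmf}(A)=c_r(v)+o(n^2)$ uniformly in $r\ge s$.*

We need four lemmas. The first replaces an orthogonal projector by a matrix with bounded absolute row sums.

**Lemma 3.6.** *For $\varepsilon,\eta>0$ there is $L=L(\varepsilon,\eta)\ge1$ with the following property. If $W\ge0$ has at most $k$ columns, each of sum at most one, then there is a symmetric matrix $B$ whose absolute row sums are at most $L$ and such that*
$$
0\preceq B\preceq \mathrm{Id},\qquad\operatorname{tr}(\mathrm{Id}-B)\le(1+\varepsilon)k,\qquad\|BW\|\le\eta .
$$

**Lemma 3.7.** *In each of the following cases, (N2) holds in probability, and for each $\delta$ condition (N1) holds with high probability with a deterministic $C_\delta$.*

*(a) $S$ is deterministic and bounded, and $N$ has independent, centered, uniformly bounded entries with variances $v_{ij}$.*

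*(b) In the setting of Theorem 3.4, $S=\mathbf 1\mathbf 1^T$, $N_{ij}=f(\langle x_i,y_j\rangle/\sqrt d)-\mathbb Ef(\zeta)$ and $v_{ij}=\operatorname{Var}f(\zeta)$. Here $f$ is a fixed bounded Lipschitz function and $\zeta$ is standard normal.*

The other two lemmas concern the i.i.d. model. Let $\Omega$ be the event $\|G\|\le3$, and put
$$
g(Y)=2\langle N,Y\rangle-\|Y\|_F^2=\|N\|_F^2-\|N-Y\|_F^2 .
$$

**Lemma 3.8.** *Let $p$ be a fixed polynomial and $M=Np(G^TG)$. Then $\mathbb E[M_{ij}^6;\Omega]=O(1)$. If $\int xp(x)^2d\nu<\eta$, then*
$$
\limsup_{n\to\infty}\mathbb E[(\mu+M_{ij})_-^2;\Omega]\le K^2\eta\,e^{-2\mu^2/(K^2\eta)}.
$$

**Lemma 3.9.** *Fix $\varepsilon\in(0,1)$, and let $k\to\infty$ with $k=o(n)$. There are a constant $\kappa'\in(\kappa-\varepsilon,\kappa]$ and random matrices $U\in\mathbb R^{m\times k}$, $V\in\mathbb R^{n\times k}$ such that, with $\lambda=\sigma\sqrt{\kappa'/n}$ and $Y=\lambda UV^T$:*

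1. *$\|Y\|_F=O(\sqrt{kn})$ and $g(Y)=(\kappa'+o(1))\sigma^2kn$.*
2. *$\|(\mu\mathbf 1\mathbf 1^T+Y)_-\|_F^2=O(k^3/n)$.*
3. *Let $\hat U,\hat V$ be obtained by clipping all entries to $[-R,R]$, where $R=R_n\to\infty$, and let $\Pi=\mathrm{Id}_k-\mathbf 1\mathbf 1^T/k$. Then $\|\lambda\hat U\Pi\hat V^T-Y\|_F=o(\sqrt{kn})$.*

We now prove the main results.

**Proof of Proposition 3.5.** For the upper bound, take $I,J$ attaining $c_{r-s}(v)$. Copy $A$ on these rows and columns, and use an optimal $s$-factor NMF of $S$ on the remaining block. This takes at most $r$ factors. By (N2) with diagonal $P,Q$, the squared error is $c_{r-s}(v)+o(n^2)$. Finally, $c_{r-s}(v)\le c_r(v)+sK^2n$.

For the lower bound, fix $\varepsilon\in(0,1)$ and take an optimal $X$ as in (4).

*Step 1: splitting the factorization.* Call $l$ a row index if $a_l\ge b_l$, and a column index otherwise. Let there be $r_1$ row indices and $r_2$ column indices. The *marked vector* of a term is $w_l$ for a row index and $h_l$ for a column index.

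Let $p=\lceil\varepsilon^{-2}\rceil$. Step 3 specifies numbers $1=t_0<t_1<\dots<t_p$ that do not depend on $n$, $r$ or $X$. For $1\le q\le p$, form $X^{(q)}$ by keeping, in every marked vector, only the entries in $(1/t_q,1/t_{q-1}]$. These matrices are nonnegative and their sum is at most $X$ entrywise. Hence $\sum_q\|X^{(q)}\|_F^2\le K^2n^2$, and some $q$ has $\|X^{(q)}\|_F\le\varepsilon Kn$.

Put $t=t_{q-1}$ and $t'=t_q$, and write
$$
X=X^{\rm row}+X^{\rm col}+X^{(q)}+X^{\rm flat}.
$$
Here $X^{\rm row}$ and $X^{\rm col}$ keep the marked entries larger than $1/t$, for row and column indices respectively. The matrix $X^{\rm flat}$ keeps the marked entries that are at most $1/t'$.

*Step 2: the test matrix.* Write $X^{\rm row}=WH$. The columns of $W$ are the nonzero truncated vectors $w_l$, and the rows of $H$ are the corresponding $\omega_lh_l^T$. These indices have $a_l>t^{-2}$, so (4) gives $\|H\|_F\le tKn$.

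Apply Lemma 3.6 with $\eta=\varepsilon/t$, and let $L=L(\varepsilon,\varepsilon/t)$. We obtain an $m\times m$ matrix $B$ with $\|BX^{\rm row}\|_F\le\varepsilon Kn$. The transposed argument gives an $n\times n$ matrix $C$ with $\|X^{\rm col}C\|_F\le\varepsilon Kn$. Set
$$
Z=BNC .
$$
Since $B$ and $C$ are symmetric contractions and $\|N\|_F\le Kn$,
$$
|\langle Z,X^{\rm row}+X^{\rm col}+X^{(q)}\rangle|\le3\varepsilon K^2n^2.\tag{6}
$$

*Step 3: the flat part.* Write the positive and negative parts of two vectors $x,y$ as integrals of the indicators of their level sets. Then (N1) gives
$$
|x^TNy|\le\delta\|x\|_1\|y\|_1+4\delta n\|x\|_\infty\|y\|_\infty+2C_\delta(\|x\|_1\|y\|_\infty+\|x\|_\infty\|y\|_1).
$$
The matrices $B$ and $C$ have norm at most $L$ on both $\ell_1$ and $\ell_\infty$. Thus $|Z_{ij}|\le KL^2$, and whenever $\|x\|_1,\|y\|_1\le1$,
$$
|x^TZy|\le4L^2\big[\delta+\delta n\|x\|_\infty\|y\|_\infty+C_\delta(\|x\|_\infty+\|y\|_\infty)\big].\tag{7}
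$$

Let $\gamma=\varepsilon/L^2$. By (4) and the Cauchy–Schwarz inequality, the indices with $na_lb_l>\gamma^{-2}$ have total weight at most
$$
\gamma\sqrt n\sum_l\omega_l\sqrt{a_lb_l}\le\gamma\sqrt{nr}\,Kn\le\gamma Kn^2 .
$$
They contribute at most $\varepsilon K^2n^2$ to $|\langle Z,X^{\rm flat}\rangle|$.

Consider any other index, by symmetry a row index. Then $b_l\le\sqrt{a_lb_l}\le1/(\gamma\sqrt n)$. Let $w'$ be the part of $w_l$ used in $X^{\rm flat}$. Obtain $x$ from $w'$ by deleting the entries above $a_l/\gamma$, and obtain $y$ from $h_l$ by deleting the entries above $b_l/\gamma$. Each deletion removes $\ell_1$ mass at most $\gamma$, by the definitions of $a_l$ and $b_l$. Moreover,
$$
\|x\|_\infty\le1/t',\qquad\|y\|_\infty\le\gamma^{-2}n^{-1/2},\qquad n\|x\|_\infty\|y\|_\infty\le\gamma^{-4}.
$$
So (7) yields
$$
|w'^TZh_l|\le2\varepsilon K+4L^2\big[\delta(1+\gamma^{-4})+C_\delta(1/t'+\gamma^{-2}n^{-1/2})\big].
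$$

The numbers $L$ and $\gamma$ depend only on $\varepsilon$ and $t$. Choose first $\delta$, and then $t'>t$, so that the last term is at most $\varepsilon$ for large $n$. This rule defines each $t_q$ from $t_{q-1}$, and it uses only $p$ values of $\delta$. Summing with weights $\omega_l$ and using (4) and (6), we obtain
$$
|\langle Z,X\rangle|\le7\varepsilon K^2n^2.\tag{8}
$$

*Step 4: the value of the test.* The positive and negative parts of $B/L$ and $C/L$ are doubly substochastic. They are therefore convex combinations of partial permutation matrices [19]. By bilinearity, (N2) holds with $B,C$ in place of $P,Q$.

The map $Y\mapsto BYC$ is a positive semidefinite contraction, so $\|Z\|_F^2\le\langle Z,N\rangle$. Together with (8), this gives
$$
\|A-X\|_F^2\ge2\langle Z,A-X\rangle-\|Z\|_F^2\ge\sum_{i,j}B_{ii}C_{jj}v_{ij}-14\varepsilon K^2n^2-o(n^2).
$$

The diagonal of $B$ lies in the polytope
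$$
\Big\{x\in[0,1]^m:\ \sum_i(1-x_i)\le r_1+\lceil\varepsilon n\rceil\Big\},
$$
whose vertices are $0/1$ vectors. The same holds for $C$ with $r_2$. A bilinear form on a product of polytopes attains its minimum at a pair of vertices. Hence
$$
\sum_{i,j}B_{ii}C_{jj}v_{ij}\ge c_r(v)-2\lceil\varepsilon n\rceil K^2n .
$$
As $\varepsilon$ is arbitrary, the lower bound follows. ∎

**Proof of Theorems 3.1 and 3.4.** For a given $\varepsilon$, the preceding proof uses finitely many values of $\delta$. It therefore applies when (N1) and (N2) hold in the sense of Lemma 3.7.

For Theorem 3.1, the matrix $S=\mathbb EA$ has bounded entries. Fix $K_0$ and put
$$
N'=\min(A,K_0)-\mathbb E\min(A,K_0),\qquad A'=S+N'\ge0 .
$$
Lemma 3.7(a) and Proposition 3.5 apply to $A'$. By uniform integrability, $\sup\mathbb E(A_{ij}-A'_{ij})^2\to0$ as $K_0\to\infty$. In particular, the variances converge uniformly. Inequality (3) and Markov's inequality transfer the conclusion to $A$.

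For Theorem 3.4, the identity $A_{ij}=\langle x_ix_i^T,y_jy_j^T\rangle/d$ gives the rank bound. Apply Lemma 3.7(b) and Proposition 3.5 with $f(z)=\min(z^2,K_0)$ and $s=1$. The matrix $S+N$ is nonnegative because $\mathbb Ef(\zeta)\le1$. The fourth moments of $A_{ij}$ are bounded, and $\operatorname{Var}f(\zeta)\to2$ as $K_0\to\infty$. We conclude by (3) as before. ∎

**Proof of Theorem 3.2.** If $\operatorname{rank}X\le r$, then $Y=X-\mu\mathbf 1\mathbf 1^T$ has rank at most $r+1$. The Eckart–Young theorem gives $g(Y)\le(r+1)\|N\|^2$. This proves the upper bounds in parts 1 and 2.

For the lower bounds, suppose that $Y,Y'$ have rank $O(r)$, that $\|Y\|_F=O(\sqrt{rn})$, and that $\|Y-Y'\|_F=o(\sqrt{rn})$. Since $|\langle N,Y-Y'\rangle|\le\|N\|\,\|Y-Y'\|_*$, we have
$$
g(Y')=g(Y)+o(rn).\tag{9}
$$

*Part 1.* Take $Y$ from Lemma 3.9 with $k=\lfloor(1-\varepsilon)r\rfloor$. Apply Lemma 2.1 to $\mu\mathbf 1\mathbf 1^T+Y$ with parameter $r-k-2$. The result is nonnegative and has rank at most $r$. By Lemma 3.9(2), the squared norm of the correction is $O(r^2\log(en/r))=o(rn)$. Now (9) gives
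$$
\Delta_r^{\rm lr}\ge\big((1-\varepsilon)(\kappa-\varepsilon)-o(1)\big)\sigma^2rn ,
$$
and $\varepsilon$ is arbitrary.

*Part 2.* Use Lemma 3.9 with $k=r$. Put $t=\sqrt{\lambda r/\mu}$, which tends to zero because $r=o(\sqrt n)$. Clip at $R=1/(2t)$. The entries of $\hat U\Pi$ and $\hat V\Pi$ are at most $2R$ in absolute value, so both factors on the left of
$$
\frac\mu r\,(\mathbf 1\mathbf 1^T+t\hat U\Pi)(\mathbf 1\mathbf 1^T+t\hat V\Pi)^T=\mu\mathbf 1\mathbf 1^T+\lambda\hat U\Pi\hat V^T
$$
are nonnegative. The identity holds because $\Pi\mathbf 1=0$ and $\Pi^2=\Pi$. This is an NMF with $r$ factors. By Lemma 3.9 and (9), its gain is at least $(\kappa-\varepsilon-o(1))\sigma^2rn$.

*Part 3.* Copying $r-1$ rows and putting $\mu$ elsewhere gives the lower bound. For the upper bound, Theorem 3.1 covers subsequences on which $r/n$ is bounded below. We may therefore assume $r=o(n)$.

Fix $\varepsilon>0$. Choose $\delta>0$ so small that $s=\lceil\delta n\rceil$ satisfies $\binom{n+s}s\le e^{\varepsilon^2n/(16K^2)}$ for large n. Take an optimal $X$ as in (4), and round entrywise:
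$$
\tilde w_l=\lfloor sw_l\rfloor/s,\qquad\tilde h_l=\lfloor sh_l\rfloor/s .
$$
Each rounding error has $\ell_1$ norm at most $1$ and $\ell_\infty$ norm at most $1/s$. Its Euclidean norm is thus at most $s^{-1/2}$.

Let $\mathcal U$ be the span of $\mathbf 1$ and the $\tilde w_l$, and let $\mathcal V$ be the span of $\mathbf 1$ and the $\tilde h_l$. The pair $(\mathcal U,\mathcal V)$ belongs to a deterministic family of at most $\binom{n+s}s^{2r}\le e^{\varepsilon^2rn/(8K^2)}$ pairs.

Let $\mathcal R(M)=P_{\mathcal U^\perp}MP_{\mathcal V^\perp}$, where $P$ denotes an orthogonal projector. For $Y=X-\mu\mathbf 1\mathbf 1^T$, only products of rounding errors survive in $\mathcal R(Y)$. Hence
$$
\|\mathcal R(Y)\|_*\le\sum_l\omega_l/s\le Kn/\delta.
$$
Let $F_{\mathcal U,\mathcal V}(N)$ be the Euclidean norm of the $r+1$ largest singular values of $N-\mathcal R(N)$. Applying the Eckart–Young theorem to this matrix gives
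$$
g(Y)=2\langle N-\mathcal R(N),Y\rangle-\|Y\|_F^2+2\langle N,\mathcal R(Y)\rangle\le F_{\mathcal U,\mathcal V}(N)^2+O(n^{3/2}/\delta).\tag{10}
$$

Now fix a pair $(\mathcal U,\mathcal V)$. The two off-diagonal blocks of $N-\mathcal R(N)$ have orthogonal row spaces and orthogonal column spaces. Therefore
$$
\|N-\mathcal R(N)\|\le\max\{\|P_{\mathcal U}N\|,\|NP_{\mathcal V}\|\}+\|P_{\mathcal U}NP_{\mathcal V}\| .
$$
The columns of $P_{\mathcal U}N/\sigma$ are independent, isotropic, subgaussian vectors in $\mathcal U$. By [16, Theorem 4.6.1], $\|P_{\mathcal U}N\|\le\sigma\sqrt n+O(\sqrt r)$. Likewise $\|NP_{\mathcal V}\|\le\sigma\sqrt m+O(\sqrt r)$. Hoeffding's inequality on nets of the unit spheres of $\mathcal U$ and $\mathcal V$ gives $\|P_{\mathcal U}NP_{\mathcal V}\|=O(\sqrt r)$. The constants do not depend on the pair, so uniformly
$$
\operatorname{med}F_{\mathcal U,\mathcal V}\le(\sigma+o(1))\sqrt{rn}.
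$$

The map $\mathcal R$ is an orthogonal projection on the space of matrices. Hence $F_{\mathcal U,\mathcal V}$ is convex and $1$-Lipschitz. By (5) and a union bound, with probability at least $1-4e^{-\varepsilon^2rn/(8K^2)}$, all pairs in the family satisfy $F_{\mathcal U,\mathcal V}\le(\sigma+\varepsilon+o(1))\sqrt{rn}$. Since $n^{3/2}=o(rn)$, inequality (10) completes the proof. ∎

**Proof of Theorem 3.3.** *Part 1.* The lower bound follows from $e_r^{\rm lr}(A)\ge e_{r+1}^{\rm svd}(N)$ and the Marchenko–Pastur law.

For the upper bound, put $c=\mu^2/(10K^2)$ and $\beta=e^{-c/\alpha}$. We may assume that $\alpha$ is small enough that $\beta<\alpha$. For larger $\alpha$, the constant fit proves the claim once $C$ is large. Below, $C$ may change from line to line but does not depend on $\alpha$.

Let $k'=\lceil\beta m\rceil$ and $k=r-k'-2$, and let $N_k$ be a rank $k$ truncated SVD of $N$. Then
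$$
\|N-N_k\|_F^2\le(1-\theta(\alpha)+4\beta+o(1))\sigma^2mn .\tag{11}
$$
Approximate the indicator of $[x_{\alpha-\beta},\kappa]$ by a polynomial $p$ in $L^2(x\,d\nu)$. We can arrange that $\int xp^2d\nu<5\alpha$ and, with high probability, $\|N_k-Np(G^TG)\|_F\le\beta^2n$.

Apply Lemma 3.8 with $\eta=5\alpha$, noting that $e^{-2\mu^2/(5K^2\alpha)}=\beta^4$. By Markov's inequality, for large $n$ and with probability at least $1/2$,
$$
\|(\mu\mathbf 1\mathbf 1^T+N_k)_-\|_F\le C\beta^2n .
$$
Now use Lemma 2.1 with parameter $k'$, and the bound $x\log(ex)\le x^2$ for $x\ge1$. We obtain a nonnegative matrix of rank at most $r$ within distance $C\beta n$ of $\mu\mathbf 1\mathbf 1^T+N_k$. With (11), the required bound holds with probability at least $1/3$.

To improve the probability, write $e_r^{\rm lr}(A)=\|A\|_F^2-h(A)^2$. Here $h(A)$ is the maximum of $\langle A,X\rangle$ over feasible $X$ with $\|X\|_F\le1$. Both $\|A\|_F$ and $h(A)$ are convex, $1$-Lipschitz and at most $Kn$. By (5), $e_r^{\rm lr}(A)$ is within $O(n)$ of a deterministic number. After increasing $C$, the bound therefore holds with high probability.

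*Part 2.* The last $m'=m-r$ rows form an i.i.d. model with aspect ratio $\rho'=\rho(1-\alpha)>0$. Let $\theta'$ be its function $\theta$. Take $k=\lfloor\beta m'\rfloor$, where $\beta>0$ is now a small constant.

Approximate this block with rank $k$ by part 1. Copy $r-k-1$ of the other rows, and put $\mu$ on the remaining $k+1$ rows. The result is nonnegative, has rank at most $r$, and has squared error at most
$$
\sigma^2m'n\big(1+\beta-\theta'(\beta)+Ce^{-c/\beta}+o(1)\big).
$$
Since $\theta'(\beta)/\beta\to(1+\sqrt{\rho'})^2>1$, the bracket is at most a constant less than one when $\beta$ is small. By Theorem 3.1, $e_r^{\rm nmf}(A)=\sigma^2m'n+o(n^2)$. ∎

## 4 Comparison with Experimental Results

We report no new experiments. Table 1 of [6] lists relative errors $\|A-X\|_F/\|A\|_F$ for $n\times n$ matrices with uniform entries in $[0,1]$ and $r=\alpha n$. In this case $\sigma^2/\mathbb EA_{ij}^2=1/4$. The limiting relative error is therefore $\frac12\sqrt{1-\alpha}$ for NMF and $\frac12\sqrt{1-\theta(\alpha)}$ for the SVD, where
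$$
\pi\alpha=\psi-\sin\psi,\qquad\pi\theta(\alpha)=\psi-\sin\psi\cos\psi,\qquad0<\psi<\pi .
$$

| | $\alpha=0.05$ | $\alpha=0.1$ | $\alpha=0.2$ |
|---|---|---|---|
| SVD, limit | 0.4549 | 0.4143 | 0.3407 |
| TAP in [6], $n=800$ | 0.4550 | 0.4144 | 0.3412 |
| Best NMF run in [6], $n=200$ | 0.4590 | 0.4243 | 0.3714 |
| Best NMF run in [6], $n=400$ | 0.4603 | 0.4294 | 0.3833 |
| Best NMF run in [6], $n=800$ | 0.4604 | 0.4335 | 0.3982 |
| Optimal NMF, limit | 0.4873 | 0.4743 | 0.4472 |

The TAP values are close to the SVD limit, which is consistent with Theorem 3.3. The NMF values rise with $n$ but remain well below their limit. In these experiments $r/\sqrt n$ lies between $0.7$ and $5.7$, so the sizes are still at the scale of the transition. Theorem 3.1 shows that, as $n$ grows, no solver or initialization can keep the NMF error below the last row by a fixed margin.

## 5 Conclusion

We have determined the leading order of the optimal NMF error for large noisy matrices. In the i.i.d. model, NMF matches the SVD for $1\ll r\ll\sqrt n$ and is no better than copying rows for $r\gg\sqrt n$. Requiring only a nonnegative product avoids this loss. These results concern the fitting error; a closer fit to noise need not give a better estimate of a signal.

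Three questions remain open. We have not found the value of NMF in the window $r\asymp\sqrt n$. At proportional rank, we determine the NLRM error only up to the term $Ce^{-c/\alpha}$. Finally, our NLRM bounds use the correction of Section 2.1, and we have not proved that the TAP iterates attain them.

## Appendix: Proofs of Lemmas 3.6–3.9

### A.1 Proof of Lemma 3.6

At most $\varepsilon k$ rows of $W$ have sum greater than $1/\varepsilon$. Let $D$ be the diagonal $0/1$ matrix that deletes these rows, and put $M=\varepsilon DWW^TD$. This matrix is positive semidefinite and entrywise nonnegative, with row sums at most one. Hence $0\preceq M\preceq\mathrm{Id}$. Also $DM=MD=M$.

For an integer $u\ge1$, let $B=D(\mathrm{Id}-M)^u$. Then $0\preceq B\preceq\mathrm{Id}$, and the absolute row sums of $B$ are at most $2^u$. The rank of $\mathrm{Id}-B$ is at most $\varepsilon k+k$, which bounds its trace. Finally,
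$$
\|BW\|^2=\varepsilon^{-1}\|M(\mathrm{Id}-M)^{2u}\|\le\frac1{2u\varepsilon}.
$$
Take $u=\lceil1/(2\varepsilon\eta^2)\rceil$ and $L=2^u$. ∎

### A.2 Proof of Lemma 3.7

In case (b) we condition on $x_1,\dots,x_n$. For $t\le d$, the singular values of a $t\times d$ standard Gaussian matrix lie within $\sqrt t+u$ of $\sqrt d$, except with probability $2e^{-u^2/2}$ [20]. Take $u=2\sqrt{t\log n}$ and use a union bound. With high probability, every Gram matrix $(\langle x_i,x_{i'}\rangle/d)_{i,i'\in I}$ with $|I|\le\sqrt d$ is $\mathrm{Id}+o(1)$ in operator norm, uniformly in $I$. With high probability, the matrix with rows $x_i^T$ also has norm at most $3\sqrt n$. We work on this event.

*Condition (N1).* In both cases the columns of $N$ are now independent. For each $\delta>0$ there is $c>0$ such that, for large $n$,
$$
\mathbb P\Big(\Big|\sum_{i\in I}N_{ij}\Big|>\delta t\Big)\le2e^{-ct}\qquad\text{whenever }|I|=t\le t_*:=\lceil c^{-1}\log n\rceil.\tag{12}
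$$
In case (a) this is Hoeffding's inequality. In case (b) we have $t_*\le\sqrt d$ for large $n$. The sum then has mean $o(t)$ and is an $O(\sqrt t)$-Lipschitz function of $y_j$, so Gaussian concentration applies.

Let $b(I)$ count the columns for which the event in (12) occurs. Then $\mathbb E2^{b(I)}\le\exp(2ne^{-ct})$, so
$$
\mathbb P\big(b(I)>3ne^{-ct}+3t\log n\big)\le n^{-2t}.
$$
By a union bound, with high probability all $I$ of size $t\le t_*$ and all $J$ satisfy
$$
\Big|\sum_{I\times J}N_{ij}\Big|\le\delta t|J|+3Kt(ne^{-ct}+t\log n).\tag{13}
$$
The same holds with rows and columns exchanged, so we may assume $|I|\le|J|$.

Choose a constant $t_0$ with $3Kte^{-ct}\le\delta/2$ for all $t\ge t_0$. There are three cases.

- If $|I|<t_0$, the absolute value of the sum is at most $Kt_0|J|$.
- If $t_0\le|I|\le t_*$, then (13) bounds it by $\delta|I||J|+\delta n$ for large $n$.
- If $|I|>t_*$, average (13) over the $t_*$-element subsets of $I$. This gives the bound $\delta|I||J|+\Lambda|I|$ with $\Lambda=O(\log^2n)$. For large $n$, we have $\Lambda|I|\le\delta|I|^2+\Lambda^2/\delta\le\delta|I||J|+\delta n$.

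This proves (N1) with $2\delta$ in place of $\delta$.

*Condition (N2).* There are at most $(n+1)^{2n}$ pairs $P,Q$. Fix one. The quantity $\langle PNQ,N\rangle$ is a sum of products $N_{i'j'}N_{ij}$, and $(i',j')=(i,j)$ exactly when $P_{ii}Q_{jj}=1$.

In case (a), its mean is $\sum P_{ii}Q_{jj}v_{ij}$, and $\langle PNQ,S\rangle$ has mean zero. Each entry of $N$ occurs in at most two terms. By the bounded differences inequality, deviations of size $\delta n^2$ have probability $e^{-\Omega(\delta^2n^2)}$.

In case (b), any two distinct variables $\langle x_i,y_j\rangle/\sqrt d$ are jointly Gaussian with covariance $\mathrm{Id}+o(1)$, uniformly. Hence both means are as required, up to $o(n^2)$. The map $(y_j)_j\mapsto N$ is $O(\sqrt{n/d})$-Lipschitz in the Frobenius norm. Both inner products are therefore $O(n^{3/2}d^{-1/2})$-Lipschitz. Deviations of size $\delta n^2$ have probability $e^{-\Omega(\delta^2nd)}$.

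In both cases a union bound over $P,Q$ finishes the proof. ∎

### A.3 Proof of Lemma 3.8

Let $\xi^T$ be row $i$ of $N$. Put $z=\xi/(\sigma\sqrt n)$ and $T=G^TG-zz^T$. Then $T$ is independent of $\xi$, and $\Omega\subset\Omega':=\{\|T\|\le9\}$. We have
$$
\xi^TT^l(T+zz^T)=\xi^TT^{l+1}+(z^TT^lz)\,\xi^T .
$$
By induction,
$$
M_{ij}=\sum_{l\le\deg p}\gamma_l\,\xi^TT^le_j,\tag{14}
$$
where $e_j$ is a coordinate vector and each $\gamma_l$ is a fixed polynomial in finitely many of the numbers $z^TT^kz$.

The $\gamma_l$ are bounded on $\Omega$. Given $T$ with $\|T\|\le9$, each $\xi^TT^le_j$ has bounded sixth moment, by Hoeffding's inequality. This proves the first claim.

On $\Omega'$, the variable $z^TT^kz$ has conditional variance $O(1/n)$. Its conditional mean $\operatorname{tr}T^k/n$ converges in probability to a constant, by the Marchenko–Pastur law. Thus each $\gamma_l$ converges in probability to a constant. By (14) and the moment bounds, there is a deterministic polynomial $\tilde p$ such that
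$$
\mathbb E[(M_{ij}-\xi^Tw)^2;\Omega]\to0,\qquad\text{where }w=\tilde p(T)e_j.\tag{15}
$$

Next we find the limit of $\|w\|_2^2$. Let $G'$ be $G$ without row $i$, let $u$ be column $j$ of $G'$, and put $T'=G'G'^T-uu^T$. For $l\ge1$,
$$
(T^l)_{jj}=u^T(T'+uu^T)^{l-1}u .
$$
This is a polynomial in the numbers $u^TT'^ku$, which converge to constants by the same argument. So $\|w\|_2^2=(\tilde p(T)^2)_{jj}$ converges in probability to a constant $\eta'$.

By (15), the moment bounds and $\mathbb P(\Omega)\to1$, we get $\mathbb E[M_{ij}^2;\Omega]\to\sigma^2\eta'$. On the other hand, symmetry under row and column permutations gives
$$
\mathbb E[M_{ij}^2;\Omega]=\frac{\mathbb E[\|M\|_F^2;\Omega]}{mn}\to\sigma^2\int xp(x)^2d\nu .
$$
Hence $\eta'<\eta$.

Given $T$ with $\|w\|_2^2\le\eta$, Hoeffding's inequality yields
$$
\mathbb E_\xi(\mu+\xi^Tw)_-^2\le\int_0^\infty2t\,e^{-2(\mu+t)^2/(K^2\eta)}dt\le K^2\eta\,e^{-2\mu^2/(K^2\eta)}.
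$$
The remaining part of $\Omega'$ contributes $o(1)$. Together with (15), this proves the second claim. ∎

### A.4 Proof of Lemma 3.9

Since $\kappa$ is the right endpoint of the support of $\nu$, we can fix $q\ge1$ such that
$$
\kappa':=\frac{\int x^{2q+1}d\nu}{\int x^{2q}d\nu}>\kappa-\varepsilon .
$$
Put $\tau_l=\operatorname{tr}(G^TG)^l$ and
$$
L_1=\sqrt{n/\tau_{2q+1}}\ G(G^TG)^q,\qquad L_2=\sqrt{n/\tau_{2q}}\ (G^TG)^q .
$$
We work on the event that $\Omega$ holds and $\tau_{2q},\tau_{2q+1}\ge m/2$, which has high probability. There $\|L_1\|_F^2=\|L_2\|_F^2=n$, and $\|L_1\|,\|L_2\|$ are bounded by a constant. Let $\Gamma$ be an independent $n\times k$ standard Gaussian matrix, and set $U=L_1\Gamma$ and $V=L_2\Gamma$.

*Part 1.* Apply Gaussian concentration on a net of $9^k=e^{o(n)}$ unit vectors. It shows that $U^TU/n$ and $V^TV/n$ equal $\mathrm{Id}+o(1)$ in operator norm. Hence
$$
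\|Y\|_F^2=\lambda^2\operatorname{tr}(U^TUV^TV)=(\kappa'+o(1))\sigma^2kn.
$$
Also $\langle N,Y\rangle=\lambda\sigma\sqrt n\operatorname{tr}(\Gamma^TL_1^TGL_2\Gamma)$. Given $N$, this trace has mean $kn\sqrt{\tau_{2q+1}/\tau_{2q}}$ and variance $O(kn)$. So $\langle N,Y\rangle=(\kappa'+o(1))\sigma^2kn$, and the formula for $g(Y)$ follows.

*Part 2.* The conditional mean $\mathbb E_\Gamma Y=\lambda kL_1L_2^T$ is a scalar of size $O(k/n)$ times $N(G^TG)^{2q}$. By Lemma 3.8, its entries have sixth moment $O((k/n)^6)$ on our event.

Given $N$, each entry of $Y-\mathbb E_\Gamma Y$ is $\lambda$ times a sum of $k$ independent centered variables with bounded sixth moments. Its sixth moment is therefore $O(\lambda^6k^3)=O((k/n)^3)$. Now use $(\mu+y)_-^2\le y^6/\mu^4$, sum over all entries and apply Markov's inequality.

*Part 3.* Given $N$, the entries of $U$ and $V$ are centered Gaussians of bounded variance. Since $R\to\infty$, both $\|U-\hat U\|_F$ and $\|V-\hat V\|_F$ are $o(\sqrt{kn})$.

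For unit vectors $x,y$, the quantity $x^T\hat Vy$ is an odd, $O(1)$-Lipschitz function of $\Gamma$. Gaussian concentration on nets gives $\|\hat V\|=O(\sqrt n)$. Finally,
$$
UV^T-\hat U\Pi\hat V^T=U(\mathrm{Id}-\Pi)V^T+U\Pi(V-\hat V)^T+(U-\hat U)\Pi\hat V^T .
$$
The first term has rank at most one and norm $O(n)$. The other two have Frobenius norm $o(n\sqrt k)$. Multiplying by $\lambda$ and using $k\to\infty$ proves the claim. ∎
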